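# Second-Order Gradient-EM Bayesian Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient-EM theorem writes the meta-gradient of empirical Bayes as a posterior expectation. Zou and Lu (2020) replace the posterior by a variational approximation at KL divergence $K$ and bound the resulting error by a multiple of $\sqrt K$. We extend the theorem to an identity that holds for every approximate posterior and has a second-order remainder. The resulting estimator uses two forward passes and no back-propagation. With Gaussian prior and approximation and any nonnegative loss, its bias is $O(K\log(1/K))$ for small $K$, with a constant that depends only on the ELBO. For general tail classes of the score, we determine the minimax error, including its leading constant, among all algorithms that make $2^d$ queries to the loss in dimension $d$. We also find the sharp rates of the uncorrected estimator when the inner-update has converged.

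## 1 Introduction

Bayesian meta-learning fits a prior shared by many tasks by maximizing their marginal likelihood. The GEM-BML algorithm of Zou and Lu (2020) does this without differentiating through the adaptation to each task. It rests on their Gradient-EM theorem, a form of Fisher's identity: the meta-gradient is the posterior mean of the complete-data score.

In practice the posterior is replaced by the output of variational inference (VI), so the value of the theorem depends on its stability under this replacement. The guarantee of Zou and Lu is of order $\sqrt K$, where $K$ is the KL divergence left by VI. Faster rates are known near the Bernstein–von Mises limit and under moment conditions on the ratio of the two densities (Section 6). VI enforces neither condition, since it controls only $K$.

We determine what can be achieved in terms of $K$ and the tails of the score. Theorem 1 shows that a single Metropolis step improves $\sqrt K$ to $K\log(1/K)$ for sub-exponential scores, to $K\sqrt{\log(1/K)}$ for sub-Gaussian scores, and to $K^{1-1/r}$ for scores with $r$ moments. The bound is free of the dimension. It needs no smoothness or convexity of the loss and no convergence of the inner-update.

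Theorem 2 treats the original estimator at a stationary point of the inner-update, and Proposition 3 shows that its rates are sharp. Theorem 3 shows that no algorithm improves on Theorem 1, even with exponentially many queries. The upper and lower bounds agree up to a factor $1+o(1)$ as $K\to0$.

## 2 Problem Formulation and Framework

### 2.1 Empirical Bayes Setting

A task has data $D$, a parameter $\theta\in\mathbb R^d$ and a loss $\mathcal L(\theta)=-\log P(D\mid\theta)$. The prior $P(\theta;\Theta)$ has meta-parameter $\Theta\in\mathbb R^k$. Write

$$L(\Theta;D)=\log\int P(D,\theta;\Theta)\,d\theta,\qquad p(\theta)=P(\theta\mid D;\Theta),\qquad s(\theta)=\nabla_\Theta\log P(D,\theta;\Theta).$$

We assume that differentiation under the integral is valid. The Gradient-EM theorem then reads

$$g:=\nabla_\Theta L(\Theta;D)=E_p\,s .$$

The inner-update returns a density $q$, and the Gradient-EM (GEM) estimator is $g_1=E_q\,s$. We take $p$ and $q$ to be positive and set

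$$w=p/q,\qquad K=\mathrm{KL}(q\,\|\,p)=E_q[w-1-\log w].$$

Throughout, $0<K<\infty$. The train/validation objective of GEM-BML+ is $L(\Theta;D^{\rm tr}\cup D^{\rm val})-L(\Theta;D^{\rm tr})$. Our error bounds apply to it term by term, so we treat a single data set $D$.

### 2.2 Tails of the Score

Let $\Psi$ be an increasing bijection of $[0,\infty)$ such that $t\mapsto\Psi(\sqrt t)$ is convex. Then $\Psi$ is also convex. For a unit vector $u$ put $f_u=u^\top(s-g_1)$. We let $M$ be a constant such that

$$E_p\Psi(|f_u|/M)\le1\quad\text{and}\quad E_q\Psi(|f_u|/M)\le1\qquad\text{for all unit }u. \tag{1}$$

Our rates are expressed through

$$\omega(\delta)=\delta\,\Psi^{-1}(1/\delta).$$

| Score | $\Psi(t)$ | $\omega(\delta)$ |
|---|---|---|
| $r\ge2$ moments | $t^r$ | $\delta^{1-1/r}$ |
| sub-exponential | $\cosh t-1$ | $\delta\,\mathrm{arccosh}(1+1/\delta)\le\delta\log(2+2/\delta)$ |
| sub-Gaussian | $e^{t^2}-1$ | $\delta\sqrt{\log(1+1/\delta)}$ |

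Both $\Psi^{-1}$ and its square are concave and vanish at zero. Hence $\omega$ is concave and nondecreasing, $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$, and $\omega(1)\delta\le\omega(\delta)\le\omega(1)\sqrt\delta$ for $\delta\le1$.

**Lemma 1.** *Let $\mu$ be a probability density with $E_\mu\Psi(|f|/M)\le1$. If $0\le\nu\le\mu$ and $\int\nu\le\delta$, then*

$$\int f^2\nu\le M^2\omega(\delta)^2/\delta,\qquad \int|f|\,\nu\le M\omega(\delta).$$

*Proof.* Complete $\nu/\delta$ to a probability measure by adding an atom at which $f=0$. Jensen's inequality for $\Psi(\sqrt{\cdot})$ gives $\Psi\big((\int f^2\nu/(\delta M^2))^{1/2}\big)\le1/\delta$. This is the first bound, and Cauchy–Schwarz gives the second. ∎

The case $\Psi(t)=t^2$ corresponds to the bound of Zou and Lu. Their Appendix A.3 uses a second moment under $p$ only, and one step there bounds an $L^2$ norm by an $L^1$ norm. Their rate is nevertheless correct under (1). Comparing second derivatives gives

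$$(w-1)^2/\max(w,1)\le2(w-1-\log w), \tag{2}$$

and Cauchy–Schwarz with weight $\max(p,q)$ then yields $\|g-g_1\|\le2M\sqrt K$. This is the baseline we improve.

## 3 Method

We first describe a correction of the variational posterior and then use it to compute the meta-gradient.

### 3.1 Variational Inference with a Metropolis Step

Draw $\theta_1\sim q$. Given $\theta_j$, draw an independent $\theta'\sim q$. Set $\theta_{j+1}=\theta'$ with probability $\min\{1,w(\theta')/w(\theta_j)\}$, and set $\theta_{j+1}=\theta_j$ otherwise. This is the classical independence sampler. Producing $\theta_N$ takes $N$ evaluations of the loss, because the normalizing constant of $p$ cancels.

Let $q_N$ be the density of $\theta_N$ and let $g_N=E\,s(\theta_N)$. The following is a form of the exact transition formula of Smith and Tierney (1996). Appendix A.1 gives a proof.

**Lemma 2.** *Let $v=q/p$ and $\Lambda(z)=E_q(1-zw)_+$. Then $q_N=p\,T_N(v)$, where $T_1(v)=v$ and*

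$$T_N(v)=\int_0^vN\Lambda(z)^{N-1}dz\qquad(N\ge2).$$

The error of $q_N$ will be governed by

$$y=(1-q/p)_+,\qquad \delta_N=E_p\,y^N .$$

Here $\delta_1=\mathrm{TV}(p,q)<1$, and $\delta_N$ decreases to zero by dominated convergence. The quantity $\delta_2$ is the weak transport cost of Marton (1996). The next proposition extends the known comparison of $\delta_2$ with KL (Marton, 1996; Samson, 2000).

**Proposition 1.** *For $N\ge2$,*

$$\delta_N\le\frac N{N-1}\,K,\qquad \delta_N\le\frac{\mathrm{KL}(p\,\|\,q)}{\sum_{j=2}^N1/j}.$$

*Proof.* The two divergences are the integrals of the nonnegative functions $q(w-1-\log w)$ and $q(w\log w-w+1)$. On $\{w>1\}$ these equal, respectively,

$$p\,[y+(1-y)\log(1-y)]=p\sum_{j\ge2}\frac{y^j}{j(j-1)},\qquad p\,[-\log(1-y)-y]=p\sum_{j\ge2}\frac{y^j}j .$$

Keep the terms with $j\le N$, use $y^j\ge y^N$, and integrate. ∎

### 3.2 Meta-Gradient

**Second-Order Gradient-EM Estimator**

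**Theorem 1.** *Assume (1) and let $N\ge2$. There is a function $b_N$ with $0\le b_N\le N(N-1)K\,q$ such that $p-q_N=p\,y^N-b_N$. In particular, $\mathrm{TV}(p,q_N)\le\delta_N$ and*

$$\nabla_\Theta L(\Theta;D)=g_N+E_p\big[y^N(s-g_1)\big]-\int(s-g_1)\,b_N . \tag{3}$$

*The error satisfies*

$$\|g-g_N\|\le\frac N{N-1}\,M\omega(K)+N(N-1)\,\omega(1)\,MK, \tag{4}$$

$$\|g-g_N\|\le\min\Big\{N+1,\ \frac3{1-\delta_1}\Big\}\,M\omega(\delta_N). \tag{5}$$

*Proof.* Put $\Lambda_0(z)=(1-z)_+$. Since $E_qw=1$, Jensen's inequality gives $\Lambda_0\le\Lambda\le1$. Also $\int_0^vN\Lambda_0^{N-1}dz=1-y^N$. By Lemma 2,

$$b_N:=q_N-p(1-y^N)=p\int_0^vN\big(\Lambda^{N-1}-\Lambda_0^{N-1}\big)dz\ \ge\ 0 .$$

To bound $b_N$ from above, fix the number $v>0$ and define

$$G(t)=\frac1v\int_0^v(1-zt)_+\,dz=\begin{cases}1-vt/2,&t\le1/v,\\ 1/(2vt),&t\ge1/v.\end{cases}$$

This function is $C^1$. Its second derivative is zero on the first piece and is $1/(vt^3)\le1/t^2$ on the second. Thus $G(t)+\log t$ is concave, and Jensen's inequality gives

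$$\frac1v\int_0^v(\Lambda-\Lambda_0)\,dz=E_qG(w)-G(1)\le-E_q\log w=K .$$

Since $\Lambda^{N-1}-\Lambda_0^{N-1}\le(N-1)(\Lambda-\Lambda_0)$ and $pv=q$, we obtain $b_N\le N(N-1)Kq$.

The inequality $p-q_N\le py^N$ gives the total variation bound. Integrating $s-g_1$ against $p-q_N$ gives (3).

Now fix a unit vector $u$. Lemma 1 and Proposition 1 give

$$E_p[y^N|f_u|]\le M\omega(\delta_N)\le\frac N{N-1}M\omega(K).$$

Lemma 1 also gives $E_q|f_u|\le M\omega(1)$. Together with the bound on $b_N$, this proves (4).

For (5), note that $\int b_N=\delta_N$ and $b_N\le q_N$. Since $\Lambda\le1$, we have $q_N\le Nq$. Lemma 1 applied to $b_N/N$ gives $\int|f_u|b_N\le NM\omega(\delta_N)$, which yields the constant $N+1$.

Finally, $T_N$ is concave and nondecreasing with $T_N(0)=0$, so

$$T_N(1)\min(p,q)\le q_N\le T_N(1)\max(p,q).$$

Integrating the left inequality gives $T_N(1)\le1/(1-\delta_1)$. Hence $\frac{1-\delta_1}2b_N\le\frac{p+q}2$. Lemma 1 with $\mu=(p+q)/2$ gives $\int|f_u|b_N\le2M\omega(\delta_N)/(1-\delta_1)$, which yields the other constant. ∎

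At $q=p$ both remainders in (3) vanish, and we recover the Gradient-EM theorem. For $N=2$, Theorem 1 gives

$$\|g-g_2\|\le4M\omega(K)\quad(K\le1),\qquad\qquad \|g-g_2\|\le6M\omega\big(\mathrm{KL}(p\,\|\,q)\big). \tag{6}$$

Zou and Lu use one direction of KL in their main text and the other in their appendix, and (6) covers both. Bound (5) shows that $g_N\to g$ however large $K$ is. It also gives higher orders: since $y\le(\log w)_+$, an $L^N(p)$ bound $\varepsilon$ on $(\log w)_+$ implies $\delta_N\le\varepsilon^N$.

In the Gaussian parameterization of GEM-BML, condition (1) holds automatically (proof in Appendix A.2).

**Corollary 1.** *Let the prior $\pi=P(\cdot\,;\Theta)$ and $q$ be Gaussian, with diagonal or full covariance, and let $\mathcal L\ge0$ be measurable. Use coordinates for $\Theta$ in which the prior has identity Fisher information at the current point. Let $F=E_q\mathcal L+\mathrm{KL}(q\,\|\,\pi)$ be the negative ELBO. Then, for absolute constants $C$ and $C'$, (1) holds with $\Psi=\cosh-1$ and $M=C(1+F)$, and*

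$$\|g-g_2\|\le C'(1+F)\,K\log(2+1/K).$$

For $N=2$ the accept/reject decision can be averaged out, which gives the following subroutine.

> **Subroutine** `Meta-Gradient:GEM-2`$(\Theta,D)$
>
> 1. Obtain $q$ from any inner-update and compute $g_1=E_qs$.
> 2. Draw $\theta,\theta'\sim q$ independently.
> 3. Compute $\Delta=\ell(\theta)-\ell(\theta')$, where $\ell=-\mathcal L+\log P(\cdot\,;\Theta)-\log q$.
> 4. Return $\hat g_2=g_1+\tfrac12\,\mathrm{sign}(\Delta)\,(1-e^{-|\Delta|})\,\big(s(\theta)-s(\theta')\big)$.

Its noise also vanishes with $K$ in the sub-exponential and sub-Gaussian cases (proof in Appendix A.3).

**Proposition 2.** *Under (1), $E\hat g_2=g_2$ and $\mathrm{Var}(u^\top\hat g_2)\le8M^2\omega(K)^2/K$ for every unit $u$. If $K\le1$, the average of $\lceil k/K\rceil$ independent copies estimates $g$ with root mean square error at most $5M\omega(K)$.*

**Uncorrected Gradient-EM Estimator**

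For an exponential family $q_\lambda\propto e^{\lambda^\top\phi(\theta)}$, the gradient of the ELBO in $\lambda$ is $\mathrm{Cov}_q(\phi,\log w)$. We call $q$ *stationary* if this covariance is zero. If the prior lies in the same family, then $s$ is affine in $\phi$. Stationarity therefore forces

$$\Gamma:=\mathrm{Cov}_q(s,\log w)$$

to vanish. The next proof starts from this orthogonality and from identity (7), both of which appear in Plummer (2026). The bounds in terms of $K$ are our contribution.

**Theorem 2.** *Suppose $S=(E_q\log^2w)^{1/2}$ is finite.*

*(a) Let (1) hold in the sub-exponential case ($\alpha=1$) or the sub-Gaussian case ($\alpha=2$). Then*

$$\|g-g_1-\Gamma\|\le MK\Big(2\log\frac{2(1+S)}K\Big)^{1/\alpha}.$$

*In particular, this bounds the error of GEM when $\Gamma=0$.*

*(b) Let $\Theta$ be the mean of a Gaussian prior, and let $q$ be stationary among all Gaussians. If (1) holds with $\Psi(t)=t^4$ and $K\le1$, then*

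$$\|g-g_1\|\le2MK^{3/4},$$

*whatever the value of $S$. For a diagonal prior and $q$ stationary among diagonal Gaussians, the same bound holds for each coordinate.*

*Proof.* The function $\rho=q(w-1-\log w)$ is nonnegative and has integral $K$. For $f=f_u$ we have $E_qf=0$, so

$$u^\top(g-g_1-\Gamma)=\int f\rho . \tag{7}$$

(a) In both cases $e^{|f/M|^\alpha}$ has mean at most $4$ under $p$ and under $q$. Since $\rho\le p+q|\log w|$, Cauchy–Schwarz gives $\int e^{|f/M|^\alpha/2}\rho\le2(1+S)$. Two applications of Jensen's inequality under the probability density $\rho/K$ yield

$$\Big(\frac1K\int\frac{|f|}M\rho\Big)^{\alpha}\le\frac1K\int\Big|\frac fM\Big|^\alpha\rho\le2\log\frac{2(1+S)}K .$$

(b) Here $f$ is affine, so both $f$ and $f^2$ are uncorrelated with $\log w$ under $q$. In the diagonal case this holds when $u$ is a coordinate vector. Therefore

$$\int f^2\rho=E_pf^2-E_qf^2+K\,E_qf^2\le E_p[yf^2]+KM^2\le M^2\big(\sqrt{\delta_2}+K\big).$$

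By (7), Cauchy–Schwarz and $\delta_2\le2K$,

$$|u^\top(g-g_1)|^2\le M^2K(\sqrt{2K}+K)\le4M^2K^{3/2}.\qquad∎$$

## 4 Analysis

**Matrix of Error Rates**

Table 1 lists worst-case orders as $K\to0$ for a Gaussian prior and fixed $M$. The score for the prior mean is taken to be sub-Gaussian, and the score for the prior scale to be sub-exponential.

| Estimator | Prior mean | Prior scale |
|---|---|---|
| GEM, any $q$ (Zou and Lu, 2020) | $K^{1/2}$ | $K^{1/2}$ |
| GEM, $q$ stationary among all Gaussians | $K^{3/4}$ | $K^{1/2}$ |
| GEM, $q$ stationary and $S$ bounded | $K\sqrt{\log(1/K)}$ | $K\log(1/K)$ |
| GEM-2, any $q$ (bias) | $K\sqrt{\log(1/K)}$ | $K\log(1/K)$ |
| Lower bound for all algorithms | $K\sqrt{\log(1/K)}$ | $K\log(1/K)$ |

*Table 1: The second and third rows are sharp by Proposition 3. The last row is proved in Appendix A.4.*

**Optimality of the Correction**

Consider randomized algorithms that know the prior family, $\Theta$ and $q$. They may make $2^d$ adaptive queries, each returning the value and all derivatives of $\mathcal L$ at one point. Define

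$$\mathcal R_d(K,M)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ E\|\hat g-g\|.$$

The supremum runs over instances in dimension $d$ with $k\le2d$, a smooth loss, $\mathrm{KL}(q\,\|\,p)\le K$, and (1).

**Theorem 3.** *Suppose $E\Psi(|X|/m)\le1$ for some $m>0$, where $X\sim N(0,1)$. There is a function $\eta$, depending only on $\Psi$, with $\eta(K)\to0$ as $K\to0$, such that for all $K,M>0$,*

$$\frac{1-e^{-K}}K\,M\omega(K)\le\liminf_{d\to\infty}\mathcal R_d(K,M)\le\limsup_{d\to\infty}\mathcal R_d(K,M)\le(1+\eta(K))\,M\omega(K).$$

*The upper bound is attained by averaging independent copies of $s(\theta_N)$. The lower bound uses only instances with $k=1$, prior and $q$ both equal to $N(0,I_d)$, and a nonnegative loss whose Hessian has operator norm bounded by an absolute constant.*

The proof is in Appendix A.4. The theorem covers all three tail classes of Section 2.2. In particular, $\sqrt K$ cannot be improved under second moments alone, so a stronger tail condition is necessary for any faster rate.

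**Consequence for Meta-training**

**Corollary 2.** *Let $\bar L(\Theta)=n^{-1}\sum_{\tau=1}^nL(\Theta;D_\tau)$ have a stationary point $\hat\Theta$. Let $\tilde\Theta$ be a point at which the vectors $g_2$ of the $n$ tasks sum to zero. Suppose $\bar L$ is $\kappa$-strongly concave on a convex set containing both points. Suppose also that at $\tilde\Theta$ every task satisfies (1) and the average KL divergence is $\bar K\le1$. Then*

$$\|\tilde\Theta-\hat\Theta\|\le4M\omega(\bar K)/\kappa .$$

*Proof.* Strong concavity gives $\kappa\|\tilde\Theta-\hat\Theta\|\le\|\nabla\bar L(\tilde\Theta)\|$. Average (4) with $N=2$ over the tasks. Then use the concavity of $\omega$ and $\omega(1)\bar K\le\omega(\bar K)$. ∎

For sub-exponential scores and fixed $M$ and $\kappa$, the two points differ by $o(n^{-1/2})$ once $\bar K=o(1/(\sqrt n\log n))$. The square-root bound requires $\bar K=o(1/n)$ for the same conclusion.

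## 5 Examples

### 5.1 An Unfinished Inner-update

This example compares the correction with importance weighting. Take the prior $N(\Theta,1)$ at $\Theta=0$, the loss $-t\theta$ with $t>0$, and $q=N(0,1)$. Then $p=N(t,1)$, $g=t$ and $K=t^2/2$. GEM has error exactly $\sqrt{2K}$.

Self-normalized importance sampling with $N$ draws returns $\sum_i\theta_ie^{t\theta_i}/\sum_ie^{t\theta_i}$. Its derivative in $t$ is a weighted empirical variance, which is bounded by $\max_i\theta_i^2$ and has mean $1-1/N$ at $t=0$. For fixed $N$, its absolute bias is therefore asymptotic to $\sqrt{2K}/N$, which is still of first order.

For GEM-2, with $Y\sim N(0,2)$,

$$g_2=\tfrac12E\big[|Y|(1-e^{-t|Y|})\big]=t-\frac{2t^2}{\sqrt\pi}+O(t^3).$$

Its absolute bias is asymptotic to $4K/\sqrt\pi$.

### 5.2 An Exact Inner-update

The next examples show that Theorem 2 is sharp, even for strongly convex losses in one dimension (proof in Appendix A.5).

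**Proposition 3.** *Take the prior $N(0,2)$, parameterized by its mean and log-scale, and $q=N(0,1)$. There are two sequences of strongly convex losses with $K\to0$ for which $q$ is the KL-optimal Gaussian. Along both, the mean score is sub-Gaussian and the scale score is sub-exponential, with $M=O(1)$.*

*(i) Along the first, the losses have uniformly Lipschitz derivatives and $S\to0$. The errors of GEM for the mean and the scale are at least $cK\sqrt{\log(1/K)}$ and $cK\log(1/K)$, for a constant $c>0$.*

*(ii) Along the second, these errors are of exact order $K^{3/4}$ and $K^{1/2}$.*

By (ii), solving the inner problem exactly does not remove the square root from GEM. On the same instances, GEM-2 has bias $O(K\log(1/K))$.

## 6 Related Works

Zou and Lu (2020) build on the gradient form of EM in Salakhutdinov et al. (2003). Zhang et al. (2023) bound the error of implicit Bayesian meta-gradients, measured against the gradient of a variational objective. Sharrock and Akyildiz (2026) correct the score with a transport field, and their bias depends on the accuracy of that field. The passage from score error to parameter error in Corollary 2 is standard; see Ogden (2017).

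Huggins et al. (2020) show that KL alone does not control posterior moments. Plummer (2026) is the closest work to Theorem 2. He bounds the remainder in (7) by $CS^2$, where $C$ depends on the exponential integrability of $|\log w|$. Theorem 2 replaces $S^2$ by $K$, and $S$ enters only through a logarithm or not at all. Katsevich and Rigollet (2024) use the same orthogonality for smooth posteriors whose sample size is large compared with $d^2$. Their bound for the mean is finer in that regime, which excludes few-shot tasks with many parameters.

Using a variational approximation as a Metropolis proposal goes back to de Freitas et al. (2001). Ou and Song (2020) and Naesseth et al. (2020) use such chains with Fisher's identity. The exact analysis of the independence sampler is due to Liu (1996) and Smith and Tierney (1996), and we claim no novelty for the sampler or for Lemma 2.

Recent error bounds for this sampler assume bounded weights (Shin et al., 2026), moments of the weight (Deligiannidis et al., 2026), centered moments (Zhu et al., 2026), or small Rényi divergences (Liu and Chewi, 2026). These quantities cannot be bounded in terms of $K$. In the instances of Theorem 3, $E_qw^r\to\infty$ for every $r>1$ while the KL divergence stays below $K$. To our knowledge, the two-sided density bound of Theorem 1, its consequence (4) and the minimax result are new.

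The lower bound hides a small amount of posterior mass. Block and Shetty (2026) use this idea for partition functions, with algorithms restricted to samples from the proposal. Hiding a smooth mode in one of exponentially many balls is a known device for sampling lower bounds; see He and Zhang (2025).

## 7 Conclusion

Given a variational posterior at KL divergence $K$, the minimax meta-gradient error in high dimension is $(1+o(1))MK\Psi^{-1}(1/K)$. Two forward passes give a bias of this order, and the meta-update stays decoupled from the inner-update.

The gain over $\sqrt K$ concerns small $K$. For large $K$, the convergence in (5) can be slow. The correction also needs exact loss values, so the noisy returns of reinforcement learning require further work. We report no experiments.

## Broader Impact

This work is theoretical. The two additional loss evaluations can be performed where the task data are stored, but the results give no privacy guarantee.

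## Appendix A: Proofs

### A.1 Lemma 2 (*Section 3.1*)

The case $N=1$ is the identity $q=pv$. Let $V=v(\theta')$ with $\theta'\sim p$. Then $E_pV=1$ and $\Lambda(z)=E_p(V-z)_+$. Hence $\Lambda(\infty)=0$ and $\Lambda'(z)=-\Pr(V>z)$ almost everywhere.

The chain moves from $\theta$ to $\theta'$ with density $p(\theta')\min\{v(\theta),v(\theta')\}$. It stays at $\theta$ with the remaining probability $\Lambda(v(\theta))$. If $q_N=pT_N(v)$, it follows that $q_{N+1}=pU(v)$, where

$$U(v)=\Lambda(v)T_N(v)+E_p\big[\min(V,v)\,T_N(V)\big].$$

We have $U(0)=0$, and $U$ is locally Lipschitz because $E_pT_N(V)=1$. Almost everywhere,

$$\begin{aligned}U'(v)&=\Lambda(v)T_N'(v)+E_p\big[(T_N(V)-T_N(v))\mathbf 1_{V>v}\big]\\&=N\Lambda(v)^N+\int_v^\infty N\Lambda(z)^{N-1}\Pr(V>z)\,dz\\&=(N+1)\Lambda(v)^N .\end{aligned}$$

Thus $U=T_{N+1}$. ∎

### A.2 Corollary 1 (*Section 3.2*)

We use the following consequence of Gaussian hypercontractivity (Janson, 1997, Chapters 5–6). There is an absolute $C_0\ge1$ such that, for every nondegenerate Gaussian law $\gamma$ in any dimension and every nonzero polynomial $h$ of degree at most two,

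$$E_\gamma\exp\big(|h|/(C_0E_\gamma|h|)\big)\le2. \tag{8}$$

The function $h=u^\top s$ is such a polynomial, and $E_\pi h^2=1$. Hence $E_\pi e^{|h|/C_0}\le2$. Put $M_0=C_0^2(1+F)$.

Since $\mathcal L\ge0$ and $F=K-L(\Theta;D)$, we have $p\le e^F\pi$. Jensen's inequality gives

$$E_pe^{|h|/M_0}\le(2e^F)^{1/(1+F)}\le e .$$

We also have $\mathrm{KL}(q\,\|\,\pi)\le F$. The Donsker–Varadhan inequality gives

$$E_q|h|/C_0\le\mathrm{KL}(q\,\|\,\pi)+\log E_\pi e^{|h|/C_0}\le1+F.$$

Applying (8) under $q$ yields $E_qe^{|h|/M_0}\le2$.

Finally, $|f_u|\le|h|+E_q|h|\le|h|+M_0$. Under both $p$ and $q$, therefore, $Ee^{|f_u|/M_0}\le e^2$, and so $Ee^{|f_u|/(3M_0)}\le e^{2/3}<2$. This proves (1) with $\Psi=\cosh-1$ and $M=3M_0$. The error bound follows from (4) with $N=2$. ∎

### A.3 Proposition 2 (*Section 3.2*)

Use primes for values at $\theta'$, and put $J=\mathrm{sign}(\Delta)(1-e^{-|\Delta|})$. The definition of the chain gives

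$$g_2=g_1+E\big[(1-w'/w)_+(s-s')\big].$$

Since $J=(1-w'/w)_+-(1-w/w')_+$, symmetrizing in $\theta$ and $\theta'$ gives $E\hat g_2=g_2$.

Let $\epsilon(w)=1-e^{-|\log w|}=|w-1|/\max(w,1)$. The function $1-e^{-t}$ is increasing and subadditive on $[0,\infty)$, so $|J|\le\epsilon(w)+\epsilon(w')$. By (2), $EJ^2\le4E_q\epsilon(w)^2\le8K$.

Apply Lemma 1 to $\nu(\theta)=q(\theta)E[J^2\mid\theta]\le q(\theta)$. By symmetry,

$$\mathrm{Var}(u^\top\hat g_2)\le\tfrac14E\big[J^2(f_u-f_u')^2\big]\le E[J^2f_u^2]\le\frac{M^2\omega(8K)^2}{8K}\le\frac{8M^2\omega(K)^2}K .$$

The average of $\lceil k/K\rceil$ copies has total variance at most $8M^2\omega(K)^2$. By (6), its squared bias is at most $16M^2\omega(K)^2$. ∎

### A.4 Theorem 3 (*Section 4*)

**Upper bound.** Let $A=\Psi^{-1}(1/K)$ and $N=1+\lceil A^{1/3}\rceil$. By (4) and the monotonicity of $\omega$, the bias of $s(\theta_N)$ on every instance is at most

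$$M\omega(K)\Big(\frac N{N-1}+\frac{N(N-1)\omega(1)}A\Big).$$

The bracket tends to $1$ as $K\to0$. Since $q_N\le Nq$, Lemma 1 gives $E\|s(\theta_N)-g_1\|^2\le NkM^2\omega(1)^2$. The average of $\lfloor2^d/N\rfloor$ independent runs therefore has variance tending to zero as $d\to\infty$, uniformly over instances.

**Lower bound: the instances.** Put $\delta=1-e^{-K}$, fix $R>0$, and let $d$ be large. Write the task parameter as $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\gamma$ be the density of $N(0,I_d)$, and let $\varepsilon_d=\int_{|x|>2\sqrt d}\gamma$, which tends to zero. Set

$$M'=m+\frac R{\Psi^{-1}(1/\delta)},\qquad \sigma=\frac{(1-\varepsilon_d)M}{M'}.$$

Take the prior $N(\sigma\Theta e_1,I_d)$ at $\Theta=0$, and take $q=\gamma$. Then $s=\sigma x_1$ and $g_1=0$.

Let $\mathcal Z$ be a maximal $7\sqrt d$-separated subset of $\{z'\in\mathbb R^{d-1}:14\sqrt d\le|z'|\le28\sqrt d\}$. The balls of radius $7\sqrt d$ around its points cover this shell. Comparing volumes gives $|\mathcal Z|\ge4^{d-1}-2^{d-1}$.

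Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. For $z=(\pm R,z')$ with $z'\in\mathcal Z$, define

$$a_z(x)=\log\frac{\delta\gamma(x-z)}{(1-\delta)\gamma(x)},\qquad \chi_z(x)=\chi\Big(\frac{|x-z|^2}d\Big),\qquad \mathcal L_z=600d-\chi_za_z .$$

We have $14\sqrt d\le|z|\le29\sqrt d$. On the ball $|x-z|\le3\sqrt d$,

$$a_z(x)-\log\frac\delta{1-\delta}=\frac{|z|^2}2+z^\top(x-z)\in[56d,\,508d].$$

Thus $0\le a_z\le600d$ on the support of $\chi_z$ for large $d$, and $\mathcal L_z\ge0$. Moreover, $a_z$ is affine with gradient $z$, while $|\nabla\chi_z|=O(d^{-1/2})$ and $\|\nabla^2\chi_z\|=O(1/d)$. Hence $\|\nabla^2\mathcal L_z\|$ is bounded by an absolute constant.

**Lower bound: admissibility.** The posterior $p_z$ is proportional to $\tilde p_z=(1-\delta)\gamma e^{\chi_za_z}$. Let $\bar p_z=(1-\delta)\gamma+\delta\gamma(\cdot-z)$. Since $a_z\ge0$ on the support of $\chi_z$,

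$$(1-\delta)\gamma\le\tilde p_z\le\bar p_z .$$

Also, $\tilde p_z=(1-\delta)\gamma$ on $\{|x|\le2\sqrt d\}$, and $\tilde p_z=\delta\gamma(\cdot-z)$ on the disjoint set $\{|x-z|\le2\sqrt d\}$. So $1-\varepsilon_d\le\int\tilde p_z\le1$, and

$$(1-\delta)\gamma\le p_z\le\bar p_z/(1-\varepsilon_d). \tag{9}$$

The left inequality gives $\mathrm{KL}(q\,\|\,p_z)\le K$.

Under $\bar p_z$, the coordinate $x_1$ has the law of $X\pm RB$ with $B\sim\mathrm{Bernoulli}(\delta)$. We have

$$\frac{|X\pm RB|}{M'}\le\frac m{M'}\cdot\frac{|X|}m+\Big(1-\frac m{M'}\Big)B\,\Psi^{-1}(1/\delta).$$

Convexity of $\Psi$ gives $E_{\bar p_z}\Psi(|x_1|/M')\le1$. By convexity again and (9),

$$E_{p_z}\Psi(|s|/M)\le(1-\varepsilon_d)E_{p_z}\Psi(|x_1|/M')\le1 .$$

The condition under $q$ holds because $M'\ge m$. So every instance satisfies (1).

By Cauchy–Schwarz, $\int|x_1|(\bar p_z-\tilde p_z)\le\sqrt{\varepsilon_d(1+R^2)}$. The meta-gradient is therefore $g=\sigma(\pm\delta R+o(1))$, uniformly in $z'$.

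**Lower bound: indistinguishability.** Choose $z'\in\mathcal Z$ and the sign independently and uniformly. Fix the random seed of an algorithm, and run it on the constant loss $600d$.

The closed cylinders $\{|x'-z'|\le3\sqrt d\}$ are disjoint. With probability at least $1-2^d/|\mathcal Z|=1-o(1)$, no query of this run lies in the chosen cylinder. On that event, the algorithm receives the same answers on both losses $\mathcal L_{(\pm R,z')}$ as on the constant loss, and so returns the same output for both signs.

By the triangle inequality, its error averaged over the sign is then at least $\sigma(\delta R-o(1))$. Averaging over $z'$ and the seed gives

$$\liminf_{d\to\infty}\mathcal R_d(K,M)\ge\frac{M\delta R}{m+R/\Psi^{-1}(1/\delta)} .$$

As $R\to\infty$, the right side tends to $M\omega(\delta)$. Since $\delta\le K$, this is at least $(\delta/K)M\omega(K)$. ∎

**The last row of Table 1.** Take $\Psi(t)=e^{t^2}-1$ and $R=m\Psi^{-1}(1/\delta)$. Then $M'=2m$, so $x_1$ is sub-Gaussian with an absolute constant, and the bound above is $M\omega(\delta)/2$.

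For the scale, use the log-scale score $x_1^2-1$, which is then sub-exponential with an absolute constant. Replace the alternatives $z_1=\pm R$ by $z_1\in\{0,R\}$. Their meta-gradients differ by $\delta R^2+o(1)$, and the same argument gives a lower bound of order $K\log(1/K)$.

### A.5 Proposition 3 (*Section 5.2*)

Let $h(x)=(x-R)_+^2$ with $R\to\infty$, and let $a>0$ be chosen below. Put

$$t_0=aE_qh,\qquad t_1=aE_q[xh],\qquad t_2=aE_q[(x^2-1)h].$$

The substitution $x=R+\xi/R$ and dominated convergence give $t_1\sim Rt_0$, $t_2\sim R^2t_0$ and $\log E_qh\sim-R^2/2$. Both choices of $a$ will have $t_2\to0$. Define

$$Q(x)=t_1x+\tfrac12t_2(x^2-1),\qquad p=q\,e^{Q-ah}/Z,$$

where $Z$ normalizes $p$. This is the posterior for the loss $x^2/4-Q+ah$, which is strongly convex for large $R$.

By construction, $Q-ah$ is uncorrelated with $x$ and $x^2-1$ under $q$, so $q$ is stationary. Because $p$ is log-concave, $\mathrm{KL}(N(\mu,\sigma^2)\,\|\,p)$ is convex in $(\mu,\sigma)$. Thus $q$ is the optimal Gaussian.

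We have $K=t_0+\log Z$ and

$$-t_0\le\log Z\le\log E_qe^Q=\frac{t_1^2}{2(1-t_2)}-\frac{t_2}2-\frac12\log(1-t_2)\sim\frac{t_2^2}4 . \tag{10}$$

In particular, $p(x)\le Ce^{-x^2/4}$ for large $R$. The two scores are $x/2$ and $x^2/2-1$, so $M=O(1)$. The errors of GEM are $E_px/2$ and $(E_px^2-1)/2$.

**(i)** Take $a=1$. The derivatives of the losses are uniformly Lipschitz, and $\log w=Q-h-\log Z$ tends to zero in $L^2(q)$.

On $\{x\le R\}$, (10) gives $|\log w|\le Ct_2(1+x^2)$. Let $\rho=q(w-1-\log w)$. The inequality $e^\xi-1-\xi\le\frac12\xi^2e^{|\xi|}$ yields

$$\int_{x\le R}(1+x^2)\rho=O(t_2^2),\qquad\text{where } t_2^2=e^{-(1+o(1))R^2}.$$

On $[R+1,R+2]$ we have $\log w\le-1/2$ for large $R$, so $K\ge c\,q(R+2)$. By (10), $K\le t_0+O(t_2^2)$. Hence $\log(1/K)\sim R^2/2$ and $t_2^2=o(K)$. Identity (7) with $\Gamma=0$ now gives

$$E_px=\int x\rho\ge(1-o(1))RK,\qquad E_px^2-1=\int(x^2-1)\rho\ge(1-o(1))R^2K .$$

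These are the claimed bounds.

**(ii)** Choose $a$ so that $t_0=R^{-4}$. Then $t_1\sim R^{-3}$ and $t_2\sim R^{-2}$.

The functions $qe^{Q-ah}\le qe^Q$ agree on $\{x\le R\}$, and $\int_{x>R}(1+x^2)qe^Q=O(e^{-R^2/5})$. Up to errors of this size, $Z=E_qe^Q$, and $p$ has the first two moments of $N\big(t_1/(1-t_2),\,1/(1-t_2)\big)$. Using (10),

$$K\sim\tfrac54R^{-4},\qquad E_px\sim R^{-3},\qquad E_px^2-1\sim R^{-2}.$$

The two errors are of exact order $K^{3/4}$ and $K^{1/2}$. ∎
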